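# How slowly a reversible jump sampler changes the order of a random Bernstein polynomial

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reversible jump sampler of Chang et al. (2007) for isotonic regression is studied as the sample size $N$ grows. The design is uniform, the errors are normal with known variance $\sigma^2$, and the polynomial order $n$ has an untruncated Poisson prior. For a nonconstant increasing $F\in C^2$ and $1\ll n\ll (N/\log N)^{1/3}$, the sampler in equilibrium leaves order $n$ with probability $\exp\{-(\kappa_1+o(1))N/(8\sigma^2n^2)\}$, where $\kappa_1=\int_0^1F'(t)^2\min(t,1-t)^2dt$. No sampler that changes the order by one while editing $o(\sqrt n)$ coefficients has a smaller constant, and the threshold $\sqrt n$ is sharp. For every increasing Lipschitz $F$ that is not a polynomial, a run of length at most $e^{cN}$ started from the prior gives an inconsistent estimate. In contrast, the independent Metropolis algorithm converges within $\exp(C\sqrt{N\log N})$ steps.

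## 1. Introduction

Bernstein polynomials are convenient in shape restricted regression because an ordered vector of coefficients gives a monotone function. Chang, Chien, Hsiung, Wen and Wu [4] used this to define a prior with a random order and with uniform order statistics as coefficients. Consistency of such posteriors is treated in [5]. Two samplers are proposed in [4]. One is an independent Metropolis algorithm (IMA) that draws its proposals from the prior. The other is a Metropolis–Hastings reversible jump algorithm (MHRA), in the sense of Green [7], that changes the order by inserting or deleting one coefficient. Ease of sampling is presented in [4] as a main merit of the approach, and MHRA was the better sampler in simulations with 100 observations.

Less is known about the speed of reversible jump samplers than about their validity. Brooks, Giudici and Roberts [3] recommend centering a jump at a point with unchanged likelihood. Qin [13] gives conditions for geometric ergodicity for a fixed target. As the sample size grows, lower bounds on mixing or hitting times have been obtained for variable selection by Yang, Wainwright and Jordan [16], and for regression trees by Ronen et al. [14], Kim and Ročková [10] and Tan et al. [15]. Bandeira et al. [1] obtain such bounds for Gaussian priors. We know of no corresponding result for Bernstein priors.

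The purpose of this paper is to determine how often MHRA changes the order, and how far a redesign of its jumps can improve on this. The obstruction is geometric. The models are nested, but rewriting a polynomial in the next order moves all of its interior coefficients. We show that, near a nonconstant Lipschitz function, a change of order that edits only $o(\sqrt n)$ coefficients moves the polynomial by at least an explicit multiple of $1/n$. This holds however the new coefficients are chosen. The resulting bounds need no specially constructed regression function, and they apply to a chain that is already in equilibrium.

We use the following notation. Let $\varphi_{i,n}(t)=\binom ni t^i(1-t)^{n-i}$, with $\varphi_{i,n}=0$ for $i\notin\{0,\dots,n\}$, and let $F_a=\sum_{i=0}^na_i\varphi_{i,n}$. The Bernstein polynomial of a function $G$ is $G_{(n)}=\sum_iG(i/n)\varphi_{i,n}$. The norm and inner product of $L_2[0,1]$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$. Positive constants $c$ and $C$ may change from line to line.

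Fix nondegenerate compact intervals $I_1,I_2$ with $\max I_1<\min I_2$, and let $[M_1,M_2]$ be their convex hull. The states of order $n$ form the convex set
$$A_n=\{a\in\mathbb R^{n+1}: a_0\le\dots\le a_n,\ a_0\in I_1,\ a_n\in I_2\}.$$
**Throughout, the true regression function $F$ is nondecreasing and Lipschitz, with $F(0)\in I_1$ and $F(1)\in I_2$.** We write $\Delta_a=F_a-F$ and
$$\psi_j(t)=\operatorname{dist}(jt,\mathbb Z),\qquad \kappa_j=\|F'\psi_j\|^2,\qquad \kappa_*=\inf_{j\ge1}\kappa_j .$$
Each $\kappa_j$ is positive and $\kappa_j\to\|F'\|^2/12$, so $\kappa_*>0$.

Section 2 proves the geometric statements and locates the posterior. Section 3 gives the rate of changes of order and the threshold $\sqrt n$. Section 4 compares the estimates computed by MHRA and IMA. Section 5 discusses the scope of the results.

## 2. The Bernstein prior and changes of order

### 2.1. Bernstein polynomial geometry

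Regard two states $a,b$ as multisets of real numbers, and let $\operatorname{ed}(a,b)$ be the size of their symmetric difference. This is the number of deletions and insertions needed to turn $a$ into $b$.

For $a\in A_n$, put $w_k=a_k-a_{k-1}$ and $\theta_k=k/(n+1)$. Let $U_k\sim Beta(k,n+1-k)$, which has mean $\theta_k$ and variance at most $1/(4n)$. Then
$$F_a(t)=a_0+\sum_{k=1}^nw_k\Pr(U_k\le t).\tag{2.1}$$
Suppose $b_0=a_0$, $b_{n+1}=a_n$, and $b_i=a_i-K_iw_i$ with $K_i\in[0,1]$ for $1\le i\le n$. Then $b\in A_{n+1}$, and the degree elevation formula gives
$$F_b-F_a=\sum_{i=1}^n(\theta_i-K_i)w_i\varphi_{i,n+1}.\tag{2.2}$$
Taking $K_i=\theta_i$ shows that the sets $\{F_a:a\in A_n\}$ increase with $n$.

**Proposition 1.** *(Separation) Consider a sequence of pairs $a\in A_n$, $b\in A_{n+j}$, where $n\to\infty$ and $j\ge1$ may vary. Put $r=\operatorname{ed}(a,b)$ and $\omega=n^{-1/2}+\|\Delta_a\|^{2/3}$. If $r\omega\to0$, then*
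$$n\|F_b-F_a\|\ge\sqrt{\kappa_j}-o(1).$$

The idea is that $n(F_b-F_a)(t)$ behaves like $F'(t)(jt-l)$, where $l$ is the net number of coefficients inserted below the level $F(t)$, and $l$ is an integer.

*Proof.* Let $m=n+j$ and $h=F_b-F_a$. We may assume $j\le r\le\sqrt n$. Fix $0<\eta<\sqrt{\kappa_*}/2$ and a nonnegative $g\in C^1$ with $\|g-F'\|\le\eta$, supported in $J=[4\delta,1-4\delta]$ for some $\delta>0$. Constants may depend on $g$ and $\delta$.

We first locate the coefficients. If $|\Delta_a(t)|=x$ at some $t\in[\delta,1-\delta]$, then $|\Delta_a|\ge x/2$ on an interval of length $cx$, because $F_a$ is monotone and $F$ is Lipschitz. Hence $|\Delta_a|\le C\omega$ on $[\delta,1-\delta]$.

Let $I\subset[2\delta,1-2\delta]$ be an interval of length at most $n^{-1/2}$. If $\theta_k\in I$, then $U_k$ lies within $n^{-1/2}$ of $I$ with probability at least $3/4$. So (2.1) gives $\sum_{\theta_k\in I}w_k\le C\omega$. For $\theta_k\in[3\delta,1-3\delta]$ and $u\in[a_{k-1},a_k]$, (2.1) and Chebyshev's inequality now give
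$$|u-F(\theta_k)|\le C\omega+\sum_iw_i\min\Big\{1,\frac1{n(\theta_i-\theta_k)^2}\Big\}\le C\omega.\tag{2.3}$$
In the last step we split $[2\delta,1-2\delta]$ into such intervals $I$. The remaining terms total $O(1/n)$.

We next record two binomial estimates. Pinsker's inequality gives $\varphi_{i,m}(t)\le\varphi_{i,m}(i/m)e^{-2(i-mt)^2/m}$. With Stirling's formula, this yields $\varphi_{i,m}(t)\le Cm^{-1/2}e^{-(i-mt)^2/m}$ on $J$. Also,
$$\varphi_{i-1,n}(t)-\varphi_{i,n}(t)=\frac{i-(n+1)t}{(n+1)t(1-t)}\,\varphi_{i,n+1}(t).$$
Thus, with $\Gamma(s)=e^{-cns^2}$, for $t\in J$, $0\le k\le n+1$ and $|i-k|\le r$,
$$\varphi_{i,m}(t)\le Cn^{-1/2}\Gamma(t-\theta_k),\qquad |\varphi_{i,n}(t)-\varphi_{i-1,n}(t)|\le Cn^{-1}\Gamma(t-\theta_k).\tag{2.4}$$

Let $k(u)=\#\{i:a_i\le u\}$ and $K(u)=\#\{i:b_i\le u\}-k(u)$. The function $K$ is a sum of $r$ steps of size $\pm1$, at points $v_1,\dots,v_r$. Let $S_{k,n}=\sum_{i\ge k}\varphi_{i,n}$, and take integrals in $u$ over $[M_1,M_2]$. Since $a_i>u$ exactly when $i\ge k(u)$,
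$$h(t)=\int\{S_{k(u)+K(u),m}(t)-S_{k(u),n}(t)\}\,du.$$
Let $H_l(t)$ be the same integral with $K(u)$ replaced by the integer $l$. By (2.4), for $t\in J$,
$$|h(t)-H_{K(F(t))}(t)|\le Cn^{-1/2}\int|K(u)-K(F(t))|\,\Gamma(t-\theta_{k(u)})\,du.$$
The $u$ with $\theta_{k(u)}\notin[3\delta,1-3\delta]$ contribute an exponentially small amount. For the others, put $s=t-\theta_{k(u)}$. By (2.3), $|u-F(t)|\le C(\omega+|s|)$, so $|K(u)-K(F(t))|$ is at most the number of $v_i$ within $C(\omega+|s|)$ of $u$. Integrating in $(u,s)$ gives
$$\int_J|h(t)-H_{K(F(t))}(t)|\,dt\le Crn^{-1/2}\int_{\mathbb R}(\omega+|s|)\Gamma(s)\,ds+o(1/n)=o(1/n).\tag{2.5}$$

Now let $t\in J$, $l\in\{\lfloor jt\rfloor,\lfloor jt\rfloor+1\}$ and $\xi\sim Binomial(j,t)$. Then $S_{k+l,m}(t)=E\,S_{k-(\xi-l),n}(t)$, $|\xi-l|\le r$, and $E(\xi-l)^2\le2r$. For integers $|x|\le r$, (2.4) gives
$$|S_{k-x,n}(t)-S_{k,n}(t)-x\varphi_{k,n}(t)|\le Cx^2n^{-1}\Gamma(t-\theta_k).$$
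Therefore
$$\Big|H_l(t)-(jt-l)\int\varphi_{k(u),n}(t)\,du\Big|\le\zeta(t):=\frac{Cr}n\int\Gamma(t-\theta_{k(u)})\,du,$$
and $\int\zeta\le Crn^{-3/2}=o(1/n)$. Since $H_l(t)$ is nonincreasing in $l$, it follows that for *every* integer $l$,
$$|H_l(t)|\ge\psi_j(t)\sum_{k=1}^nw_k\varphi_{k,n}(t)-\zeta(t).\tag{2.6}$$

Finally, $G=g\psi_j^2$ has Lipschitz constant at most $Cr$, and $(n+1)\varphi_{k,n}$ is the $Beta(k+1,n+1-k)$ density. So $(n+1)\int G\varphi_{k,n}=EG(U_k)+O(rn^{-1/2})$. Moreover,
$$\sum_kw_kEG(U_k)=\int GF_a'=-\int G'F_a=\int GF'+O(r\omega).$$
Combining these facts with (2.5) and (2.6), we obtain
$$(n+1)\|h\|\,\|g\psi_j\|\ge\langle g\psi_j,F'\psi_j\rangle-o(1)\ge\|g\psi_j\|(\|g\psi_j\|-\eta)-o(1).$$
Since $\|g\psi_j\|\ge\sqrt{\kappa_j}-\eta$, we get $(n+1)\|h\|\ge\sqrt{\kappa_j}-2\eta-o(1)$. Letting $\eta\downarrow0$ completes the proof. $\square$

The next proposition shows that the separation disappears beyond $\sqrt n$ edits. It rounds most of the $K_i$ in (2.2) to 0 or 1. Güntürk and Li [8] exploited the same redundancy of the Bernstein basis, at scale $\sqrt n$, for one-bit approximation.

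**Proposition 2.** *(Sparse degree elevation) Let $a\in A_n$ and $2\le d\le n-1$. There is a random $b\in A_{n+1}$, obtained by deleting $s\le d$ interior coefficients of $a$ and inserting $s+1$ points of $[a_0,a_n]$, such that*
$$EF_b=F_a,\qquad \operatorname{Var}F_b(t)\le\frac C{d\sqrt n}\sum_{i=1}^nw_i\varphi_{i,n+1}(t).$$
*In particular, $E\|F_b-F_a\|^2\le Cd^{-1}n^{-3/2}$.*

*Proof.* Let $D=\lfloor d/2\rfloor$. Mark the index $i$ if $(a_{i-1},a_i]$ contains one of the points $a_0+l(a_n-a_0)/D$, $1\le l\le D$. At most $D$ indices are marked. Each maximal run $B$ of unmarked indices has $\sum_{i\in B}w_i\le C/d$.

In (2.2), take $K_i=\theta_i$ for marked $i$. On a run $B$, take $K_i=1\{V_B\le\theta_i\}$, where the $V_B$ are independent and uniform on $(0,1)$. Then $EF_b=F_a$.

Within a run, $K_i$ is nondecreasing. So if $i$ and $i+1$ are both unmarked, then $a_i=b_{i+K_i}$, and distinct such $i$ give distinct indices $i+K_i$. Thus at most $2D$ interior coefficients are lost.

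By the Cauchy–Schwarz inequality, the run $B$ contributes at most
$$\Big(\sum_{i\in B}w_i\Big)\sum_{i\in B}w_i\theta_i(1-\theta_i)\varphi_{i,n+1}(t)^2$$
to the variance. Stirling's formula gives $\theta_i(1-\theta_i)\varphi_{i,n+1}\le Cn^{-1/2}$, and the bound follows. $\square$

Let $e_n=\min_{a\in A_n}\|\Delta_a\|^2$. This sequence is nonincreasing. We need the following consequences of classical estimates for Bernstein polynomials [11].

**Proposition 3.** *(i) Every Lipschitz $G$ satisfies $\|G_{(n)}-G\|^2=o(1/n)$. Hence $e_n=o(1/n)$.*

*(ii) If $F'$ has bounded variation, then $e_n=O(n^{-3/2})$.*

*(iii) Let $F\in C^2[0,1]$ and $\eta>0$, and let $\gamma\in L_2$ vanish where $F'=0$. For large $n$ there are $a\in A_n$ with $\|n\Delta_a-\gamma\|\le\eta$ and $\max_k|nw_k-F'(\theta_k)|\to0$. Hence $e_n=o(n^{-2})$.*

*Proof.* (i) The functions $\sqrt n(G_{(n)}-G)$ are uniformly bounded and tend to zero wherever $G$ is differentiable. Apply dominated convergence.

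(ii) For $G(t)=(t-s)_+$, the binomial variance gives $|G_{(n)}(t)-G(t)|\le\min\{n^{-1/2},(n|t-s|)^{-1}\}$. So $\|G_{(n)}-G\|\le2n^{-3/4}$. Up to a linear function, $F$ is the integral of these functions against $dF'(s)$.

(iii) Both $\gamma$ and $F''$ vanish almost everywhere outside the open set $O=\{t\in(0,1):F'(t)>0\}$. Choose $g\in C_c^1(O)$ with $\|g+t(1-t)F''/2-\gamma\|<\eta$, and put $a_i=F(i/n)+g(i/n)/n$. Then $a\in A_n$ for large $n$, and its increments are as stated. By Voronovskaya's theorem, $n\Delta_a\to t(1-t)F''/2+g$ uniformly. $\square$

### 2.2. Bayesian regression

We observe $Y_i=F(X_i)+\sigma\epsilon_i$ for $i=1,\dots,N$. The $X_i$ are uniform on $[0,1]$, the $\epsilon_i$ are standard normal, all are independent, and $\sigma$ is known.

The prior $\pi$ is that of Algorithm 1 in [4], without truncation of the order. Thus $p(1)=(1+\alpha)e^{-\alpha}$ and $p(n)=\alpha^ne^{-\alpha}/n!$ for $n\ge2$, with $\alpha>0$ fixed. Given $n$, the end coefficients are independent with densities $q_1,q_2$, and the others are uniform order statistics between them. We assume that $q_i$ is supported on $I_i$ and is bounded above and away from zero there. The conditional prior density on $A_n$ is
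$$\pi_n(a)=q_1(a_0)q_2(a_n)\,(n-1)!\,(a_n-a_0)^{-(n-1)}.$$

With $\beta=1/(2\sigma^2)$, the log-likelihood ratio is
$$\ell(a)=\sum_{i=1}^N\{\sigma^{-1}\epsilon_i\Delta_a(X_i)-\beta\Delta_a(X_i)^2\}.$$
Put $Z_n=\int e^\ell d\pi_n$ and $Z=\sum_np(n)Z_n$. The posterior is $d\nu=e^\ell d\pi/Z$, and the posterior given order $n$ is $d\nu_n=e^\ell d\pi_n/Z_n$.

**Proposition 4.** *There are events $\Omega_N$, with probability tending to one, on which the following bounds hold. They hold for all $n$, all $a\in A_n$, all states $b$, and all continuous $f$ with finite total variation $V(f)$:*
$$|\ell(a)-\ell(b)|\le CN\|F_a-F_b\|_\infty,\tag{2.7}$$
$$\big|\ell(a)+\beta N\|\Delta_a\|^2\big|\le C\big(\|\Delta_a\|\sqrt{Nn\log N}+n\log N\big),\tag{2.8}$$
$$\Big|\sum_i\epsilon_if(X_i)\Big|+\Big|\sum_if(X_i)-N\!\int\! f\Big|\le C\sqrt{N\log N}\,(\|f\|_\infty+V(f)),\tag{2.9}$$
$$Z_n\le n^2N.\tag{2.10}$$

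*Proof.* Inequality (2.7) holds when $\sum|\epsilon_i|\le N$.

The summands of $\ell(a)$ are independent, have mean $-\beta\|\Delta_a\|^2$, and have $k$-th absolute moments at most $k!\,C^k\|\Delta_a\|^2$ for $k\ge2$. By Bernstein's inequality [2, Theorem 2.10], the left side of (2.8) exceeds $C(\|\Delta_a\|\sqrt{Nx}+x)$ with probability at most $2e^{-x}$. Take $x$ to be a large multiple of $n\log N$. Sum over $n$ and over a $1/N$-net of $A_n$ in the maximum norm, which has at most $(CN)^{n+1}$ points. Then (2.7) extends the bound to all of $A_n$.

For (2.9), use summation and integration by parts. It suffices that the partial sums of the $\epsilon_i$, taken in the order of the $X_i$, and the differences $\#\{i:X_i\le t\}-Nt$ are uniformly $O(\sqrt{N\log N})$. This follows from the normal tail bound and Hoeffding's inequality.

Finally, $EZ_n=1$, so Markov's inequality gives (2.10). $\square$

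From now on we fix an arbitrary sequence of data sets in $\Omega_N$. Probabilities refer to the posterior or to the sampler. Because the sequence is arbitrary, the conclusions are uniform over $\Omega_N$.

### 2.3. Orders selected by the posterior

Sorting does not increase the maximum distance between two vectors. Placing the end coefficients and the $n-1$ unsorted uniform variables one at a time therefore shows that, for all $a\in A_n$ and large $N$,
$$\pi_n\{a':\max_i|a_i'-a_i|\le1/N\}\ge N^{-Cn}.\tag{2.11}$$
Together with (2.7) and (2.8), this gives
$$p(n)Z_n\ge\exp\{-C(Ne_n+n\log N)\}\qquad(n\le N).\tag{2.12}$$
Taking $n\asymp\sqrt{N/\log N}$ gives
$$Z\ge\exp(-C\sqrt{N\log N}).\tag{2.13}$$
The next statement follows by the usual prior mass argument [6].

**Proposition 5.** *For every $\varepsilon>0$, $\nu\{\|\Delta_a\|\ge\varepsilon\}\to0$. If $F$ is not a polynomial, there are $n_1\to\infty$ and $n_2=o((N/\log N)^{1/2})$ such that the posterior probability of $n_1\le n\le n_2$ tends to one. One may take $n_2=O((N/\log N)^{2/5})$ if $F'$ has bounded variation, and $n_2=o((N/\log N)^{1/3})$ if $F\in C^2[0,1]$.*

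*Proof.* In each case, Proposition 3 provides $k\ge N^{1/4}$, of the size claimed for $n_2$, with $Ne_k\le Ck\log N$. By (2.12), $Z\ge N^{-Ck}$. By (2.10), $\sum_{n>Mk}p(n)Z_n\le N^{-Mk/5}$ for fixed $M\ge1$ and large $N$. So we can take $n_2=Mk$ with $M$ large. This step also applies when $F$ is a polynomial.

On states of order at most $n_2$ with $\|\Delta_a\|\ge\varepsilon$, (2.8) gives $\ell\le-cN$. Consistency now follows from (2.13). If $F$ is not a polynomial, every $e_n$ is positive, so each fixed order has vanishing posterior probability. $\square$

## 3. Sampling from the posterior

By a *sampler* we mean any Markov kernel $P$ that leaves $\nu$ invariant. It may depend on the data and need not be reversible.

Let $r(\cdot)$ be a nondecreasing function that does not depend on $N$. We call $P$ *$r$-local* if every transition between $a\in A_n$ and $b\in A_m$ with $n<m$, in either direction, has $\operatorname{ed}(a,b)\le r(n)$. Moves within one order are unrestricted. An $r$-local step from order $n$ changes the order by at most $r(n)$.

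The following family contains MHRA.

**Algorithm 1.** (*Block birth and death*) Fix $c_0\in(0,1/2)$ and integers $0\le d(n)\le n-1$, and put $p(0)=0$. From $a\in A_n$, select a birth with probability $c_0\min\{1,p(n+1)/p(n)\}$ and a death with probability $c_0\min\{1,p(n-1)/p(n)\}$. Otherwise apply any update that preserves $\nu_n$.

1. For a birth, draw $s$ uniformly from $\{0,\dots,d(n)\}$. Delete $s$ randomly chosen interior coefficients and insert $s+1$ independent $Uniform(a_0,a_n)$ points.
2. For a death, draw $s$ uniformly from $\{0,\dots,d(n-1)\}$. Delete $s+1$ interior coefficients and insert $s$ points in the same way.
3. Accept the sorted proposal $b$ with probability $\min\{1,e^{\ell(b)-\ell(a)}\}$.

Under the prior, the unsorted interior coefficients are independent and uniform given the ends. So the birth and death proposals are in detailed balance with $\pi$, and Step 3 makes $\nu$ invariant. The algorithm is $(2d+1)$-local when $d$ is nondecreasing. For $d\equiv0$ its jumps are exactly those of MHRA (Algorithm 5 in [4]), whose acceptance ratios simplify to the likelihood ratio.

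### 3.1. Twice differentiable regression functions

Let
$$\rho_N(n)=\int P(a,A_n^c)\,\nu_n(da)$$
be the equilibrium probability of leaving order $n$ in one step.

**Theorem 1.** *Let $F\in C^2[0,1]$, and let $n\to\infty$ with $n^3\log N=o(N)$.*

*(i) (Local samplers) If $P$ is $r$-local with $r(n)=o(\sqrt n)$, then*
$$\rho_N(n)\le\exp\Big\{-(\kappa-o(1))\frac N{8\sigma^2n^2}\Big\}.$$
*Here $\kappa=\kappa_1$ if $P$ changes the order by at most one, and $\kappa=\kappa_*$ in general.*

*(ii) (Exact exponent) For MHRA,*
$$\rho_N(n)=\exp\Big\{-(\kappa_1+o(1))\frac N{8\sigma^2n^2}\Big\}.$$

*(iii) (Sharpness of the threshold) If $d(n)/\sqrt n\to\infty$, then Algorithm 1 moves from every state of order $n$ to order $n+1$ with probability at least $\exp\{-o(N/n^2)\}$, uniformly in the state.*

*Proof.* Put $\Lambda=N/n^2$, so that $n\log N=o(\Lambda)$. By (2.8), uniformly over states of order at most $2n$,
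$$\ell(a)=-\beta N\|\Delta_a\|^2+o(N\|\Delta_a\|^2+\Lambda).\tag{3.1}$$
By (2.10), (2.12) and Proposition 3(iii), $Z_n\le e^{o(\Lambda)}$ and $p(n)Z_n\ge e^{-o(\Lambda)}$.

(i) Fix $0<x<\sqrt\kappa/2$. Let $D$ be the set of states with order within $r(n)$ of $n$ and with $\|\Delta_a\|\ge x/n$.

For large $N$, every transition out of order $n$ has at least one end in $D$. Otherwise the two polynomials would be within $2x/n$ of each other. This contradicts Proposition 1, applied to the end of lower order, for which $\omega=O(n^{-1/2})$.

Both ends of a stationary transition have law $\nu$. Hence
$$\rho_N(n)\le\frac{2\nu(D)}{\nu(A_n)}\le\frac{2\sup_De^\ell}{p(n)Z_n}\le e^{-(\beta x^2-o(1))\Lambda}.$$
Now let $x\uparrow\sqrt\kappa/2$.

(ii) The upper bound is in (i). For the lower bound, let $\gamma(t)=F'(t)(t-1\{t>1/2\})$, so that $\|\gamma\|^2=\kappa_1$. Given $\eta>0$, take $a$ from Proposition 3(iii) with $\|n\Delta_a+\gamma/2\|\le\eta$.

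Let $k=\lfloor n/2\rfloor$, and obtain $b$ by inserting a second copy of $a_k$. This is (2.2) with $K_i=1\{i>k\}$. So $n(F_b-F_a)\to\gamma$ boundedly and almost everywhere. Thus $n\|\Delta_a\|$ and $n\|\Delta_b\|$ are both at most $\sqrt{\kappa_1}/2+\eta+o(1)$.

Suppose each coordinate of $a'$ is within $1/N$ of that of $a$. With probability at least $c/(nN)$, MHRA proposes from $a'$ a birth within $1/N$ of $a'_k$. The proposal is then within $2/N$ of $b$. By (2.7), (2.11) and (3.1),
$$\rho_N(n)\ge N^{-Cn}Z_n^{-1}\min\{e^{\ell(a)},e^{\ell(b)}\}\ge\exp\{-\beta(\sqrt{\kappa_1}/2+\eta)^2\Lambda-o(\Lambda)\}.$$
Now let $\eta\downarrow0$.

(iii) Fix $a\in A_n$ and take $b$ from Proposition 2. By (2.9), $\sum_l\varphi_{i,n+1}(X_l)\le CN/n$ for all $i$. Since $EF_b=F_a$,
$$E\ell(b)=\ell(a)-\beta\sum_{l=1}^N\operatorname{Var}F_b(X_l)\ge\ell(a)-\frac{CN}{d(n)n^{3/2}}=\ell(a)-o(\Lambda).$$
Choose a realization of $b$ for which $\ell(b)$ is at least this mean. With probability at least $N^{-Cn}=e^{-o(\Lambda)}$, Algorithm 1 selects a birth, deletes the required coefficients, and inserts points within $1/N$ of the required ones. By (2.7), it accepts such a proposal with probability at least $e^{-o(\Lambda)}$. $\square$

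**Remarks.** The first test function in [4] is $F(t)=\sin(\pi t/2)$, where in this remark $\pi=3.14\ldots$. Since $F'^2=(\pi^2/8)(1+\cos\pi t)$ and $\psi_j(1-t)=\psi_j(t)$, we have $\kappa_j=\pi^2/96$ for every $j$. So, for this function, no sampler with $o(\sqrt n)$ edits improves on the constant of MHRA, whatever its jump sizes. The leading term of $-\log\rho_N(n)$ is $\pi^2N/(768\sigma^2n^2)$. For $N=100$, $\sigma=0.1$ and $n=9$, it is only about $1.6$, which is compatible with the good mixing reported in [4].

### 3.2. Lipschitz regression functions

The second test function in [4] is piecewise linear, so Theorem 1 does not cover it. For such functions the posterior need not lie within $1/n$ of $F$. For single insertions and deletions we can still obtain an upper bound with the same exponent, by controlling finitely many linear functionals.

**Theorem 2.** *Suppose that each change of order made by $P$ inserts or deletes one interior coefficient, as in MHRA. Let $n\to\infty$ with $n^2\log N=o(N)$. The probability that one step of the stationary chain passes between orders $n$ and $n+1$ is at most*
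$$\sqrt{\nu(A_n)\nu(A_{n+1})}\,\exp\Big\{-(\kappa_1-o(1))\frac N{8\sigma^2n^2}\Big\}.$$

*Proof.* Again put $\Lambda=N/n^2$. Call $g$ *admissible* if $g=\chi\circ F$ with $\chi\in C_c^1(F(0),F(1))$, and define
$$R_g(a)=2n\langle\Delta_a,g\rangle-\|g\|^2+n\|\Delta_a\|^2.$$
We first show that, for fixed admissible $g$ and $m\in\{n,n+1\}$,
$$\int e^{\beta\Lambda R_g}\,d\nu_m\le e^{o(\Lambda)}.\tag{3.2}$$

Fix $M\ge\max\{2,\|\chi'\|_\infty\}$. The function $G=F-g/M$ is nondecreasing and Lipschitz, with the same end values as $F$. So $z=(G(i/m))_{i=0}^m\in A_m$. Let $\lambda=M/n$ and $\tilde a=(1-\lambda)a+\lambda z$.

The map $a\mapsto\tilde a$ takes $A_m$ into itself and has Jacobian $(1-\lambda)^{m+1}\ge c$. Also $\pi_m(\tilde a)\ge c\pi_m(a)$, because $a_m-a_0$ is bounded away from zero. A change of variables gives
$$\int e^{\ell(\tilde a)-\ell(a)}\,\nu_m(da)\le C.$$

Put $v=F_z-F_a=-g/M-\Delta_a+(G_{(m)}-G)$. By Proposition 3(i), uniformly in $a$,
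$$-2\lambda\langle\Delta_a,v\rangle\ge\frac2n\langle\Delta_a,g\rangle+\lambda\|\Delta_a\|^2-o(n^{-2}),$$
$$\lambda^2\|v\|^2\le\frac{\|g\|^2}{n^2}+C\lambda^2\|\Delta_a\|+o(n^{-2})\le\frac{\|g\|^2}{n^2}+\frac\lambda2\|\Delta_a\|^2+o(n^{-2}).$$
The functions $v$ and $\Delta_a$ have uniformly bounded supremum and variation. So (2.9) gives
$$\ell(\tilde a)-\ell(a)=-\beta N\{2\lambda\langle\Delta_a,v\rangle+\lambda^2\|v\|^2\}+O(\lambda\sqrt{N\log N})\ge\beta\Lambda R_g(a)-o(\Lambda).$$
This proves (3.2).

Next let $\gamma_s(t)=F'(t)(t-1\{t>s\})$ for $0\le s\le1$. These functions form a compact subset of $L_2$, and $\|\gamma_s\|^2\ge\kappa_1$. Each $\gamma_s$ vanishes almost everywhere on the intervals where $F$ is constant, and $F$ is injective elsewhere. Hence $\gamma_s=\chi_s\circ F$ almost everywhere, for a bounded Borel $\chi_s$ that vanishes at $F(0)$ and $F(1)$.

Approximating $\chi_s$ in $L_2$ of the law of $F(X_1)$ shows that $\gamma_s$ is a limit of admissible functions. Given $\eta>0$, there is therefore a finite set $\mathcal G$ of admissible functions such that each $\gamma_s/2$ is within $\eta$ of a member of $\mathcal G$.

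Let $b$ arise from $a\in A_n$ by inserting a point of $[a_{k-1},a_k]$. Then (2.2) holds with $K_i=0$ for $i<k$ and $K_i=1$ for $i>k$. We claim that, uniformly over such pairs,
$$\max_{g\in\mathcal G}\tfrac12\{R_{-g}(a)+R_g(b)\}\ge\kappa_1/4-\eta^2-o(1).\tag{3.3}$$
The expression being maximized is at least
$$n\langle F_b-F_a,g\rangle-\|g\|^2+\tfrac n2\|\Delta_a\|^2,$$
and its first term is bounded by (2.2). This settles the case $\|\Delta_a\|>n^{-1/4}$.

Along any sequence with $\|\Delta_a\|\le n^{-1/4}$, (2.1) and integration by parts show that $\sum_iw_i\delta_{\theta_i}$ converges vaguely on $(0,1)$ to the atomless measure $F'(t)dt$. Each $g\in\mathcal G$ is continuous with compact support in $(0,1)$, and $(n+2)\int g\varphi_{i,n+1}-g(\theta_i)\to0$ uniformly in $i$. So (2.2) gives
$$n\langle F_b-F_a,g\rangle=\langle\gamma_{\theta_k},g\rangle+o(1).$$
Since $\langle\gamma,g\rangle-\|g\|^2=\|\gamma\|^2/4-\|g-\gamma/2\|^2$, (3.3) follows.

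By (3.3) and the Cauchy–Schwarz inequality, the stationary probability of a birth from order $n$ is at most
$$e^{-\beta\Lambda(\kappa_1/4-\eta^2-o(1))}\sum_{g\in\mathcal G}\Big(\int_{A_n}e^{\beta\Lambda R_{-g}}d\nu\int_{A_{n+1}}e^{\beta\Lambda R_g}d\nu\Big)^{1/2}.$$
The same bound holds for a death from order $n+1$. Apply (3.2) and let $\eta\downarrow0$. $\square$

**Corollary 1.** *(Frozen order) Suppose $F$ is not a polynomial, and start the chain from the exact posterior. With probability tending to one, the order does not change during the first $T$ steps in each of the following cases, where $M$ is any fixed number.*

*(i) The sampler is MHRA and $T=N^M$.*

*(ii) The sampler is MHRA, $F'$ has bounded variation, and $T=\exp\{cN^{1/5}(\log N)^{4/5}\}$ for a sufficiently small $c>0$.*

*(iii) The sampler is $r$-local with $r(n)=o(\sqrt n)$, $F\in C^2[0,1]$, and $T=\exp\{MN^{1/3}(\log N)^{2/3}\}$.*

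*Proof.* Take $n_1,n_2$ from Proposition 5. Use Theorem 2 for (i) and (ii), and Theorem 1 for (iii). A given step starts at an order in $[n_1,n_2]$ and changes it with probability at most $e^{-c'N/n_2^2}$, for some $c'>0$. So the probability of any change is at most $o(1)+Te^{-c'N/n_2^2}$, which tends to zero. $\square$

## 4. Performance of the computed estimate

The estimate in [4] is an average $\hat F$ of the polynomials visited by the chain. By Proposition 5, the exact posterior mean is consistent in $L_2$. We now ask whether $\hat F$ is.

### 4.1. Reversible jump algorithms

The proof below combines Proposition 1 with a standard bottleneck argument; compare Jerrum [9] and [1].

**Theorem 3.** *(Inconsistency) Suppose $F$ is not a polynomial and $P$ is $r$-local. Assume either that $r$ is bounded, as it is for MHRA, or that $r(n)=o(\sqrt n)$ and $F'$ has bounded variation. Start the chain from the prior. There are $c,\delta,\varepsilon>0$ such that, for all large $N$:*

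*(i) with probability at least $\delta$, every convex combination $\hat F$ of the first $e^{cN}$ sampled polynomials has $\|\hat F-F\|\ge\varepsilon$;*

*(ii) at each time up to $e^{cN}$, the law of the chain is at total variation distance at least $\delta/2$ from $\nu$.*

*Proof.* Since $e_n$ is nonincreasing, Proposition 3 gives, under either assumption,
$$\sum_{n=M}^{2M-1}(e_n-e_{n+r(2M)})\le r(2M)e_M=o(1/M).$$
Hence $e_n-e_{n+r(n)}=o(n^{-2})$ along some sequence of orders tending to infinity. Under either assumption we also have $r(n)(n^{-1/2}+e_n^{1/3})\to0$.

For $n$ in this sequence, put $x=\kappa_*/(16n^2)$. Among the states with order within $r(n)$ of $n$, call those with $\|\Delta_a\|^2\le e_n+x$ *low*, and let $D$ be the set of the others.

Let $F^*$ be the projection of $F$ on the compact convex set $\{F_b:b\in A_{n+r(n)}\}$. This set contains the polynomial of every low state $a$. The projection inequality gives
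$$\|F_a-F^*\|^2\le\|\Delta_a\|^2-e_{n+r(n)}\le x+o(n^{-2}).$$
So the polynomials of any two low states are within $(\sqrt{\kappa_*}/2+o(1))/n$ of each other. By Proposition 1, for large $n$ in the sequence, no transition leads from a low state of order $n$ to a low state of another order. Fix one such $n$. It does not depend on $N$.

Let $W=\{a\in A_n:\|\Delta_a\|^2<e_n+x/2\}$, which has positive prior probability. A chain that starts in $W$ keeps order $n$ until it enters $D$. The restriction of $\pi$ to $W$ is at most $Ze^{-\inf_W\ell}\,\nu$. By invariance of $\nu$ and (2.8), the state $a^{(t)}$ at any time $t$ satisfies
$$\Pr(a^{(0)}\in W,\ a^{(t)}\in D)\le\exp\{\sup_D\ell-\inf_W\ell\}\le\exp\{-\beta Nx/2+O(\sqrt{N\log N})\}.$$
Take $c=\beta x/4$ and sum over $t\le e^{cN}$. With probability at least $\pi(W)-o(1)$, the chain stays in $A_n$ throughout.

On this event, convexity of $A_n$ gives $\|\hat F-F\|\ge\sqrt{e_n}>0$. This proves (i) with $\delta=\pi(W)/2$. Part (ii) follows because $\nu(A_n)\to0$. $\square$

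### 4.2. The independent Metropolis algorithm

IMA (Algorithm 4 in [4]) proposes $b\sim\pi$ and accepts it with probability $\min\{1,e^{\ell(b)-\ell(a)}\}$. It replaces every coefficient, so Proposition 1 does not restrict it.

**Proposition 6.** *There is a constant $C$ such that the following holds for $T\ge\exp(C\sqrt{N\log N})$. From any starting state, the law of IMA at time $T$ is at total variation distance $o(1)$ from $\nu$. The average $\hat F$ of its first $T$ polynomials satisfies $E\|\hat F-F\|\to0$.*

*Proof.* We use the minorization of Mengersen and Tweedie [12]. The acceptance probability is at least $e^{\ell(b)-\sup\ell}$. So $P(a,\cdot)\ge\vartheta\nu$ for every $a$, where $\vartheta=Ze^{-\sup\ell}$. The total variation distance at time $t$ is thus at most $(1-\vartheta)^t$, and
$$E\|\hat F-F\|\le\int\|\Delta_a\|\,d\nu+\frac C{\vartheta T}.$$
By (2.9), $\sup\ell\le C\sqrt{N\log N}$. With (2.13), this gives $\vartheta\ge\exp(-C\sqrt{N\log N})$. Enlarging $C$ and applying Proposition 5 completes the proof. $\square$

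For example, let $F$ be either isotonic test function in [4], and run each sampler for $\exp(N^{2/3})$ steps from the prior. Then IMA gives a consistent estimate and MHRA does not. In this asymptotic sense, the ranking observed at $N=100$ is reversed.

## 5. Discussion

For twice continuously differentiable $F$, MHRA already has the best exponent among samplers that change the order by one with $o(\sqrt n)$ edits. Data-driven proposals and better moves within an order cannot improve the constant. Removing the leading term requires at least of the order of $\sqrt n$ edits per jump, and any number of larger order suffices. Theorem 1(iii) concerns only this leading term. It does not show that Algorithm 1 mixes in polynomial time.

The results are asymptotic. They assume known $\sigma$, fixed end densities with disjoint supports, and an untruncated order. The simulations in [4] instead estimate $\sigma$, choose $q_1$ and $q_2$ from the data, and truncate the order at 20.

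Corollary 1 shows that a run of polynomial length reports a single order even when it starts in equilibrium. It does not determine how many orders share the posterior mass. In Theorem 3, the probability $\delta$ is independent of $N$ but may be small, and we have not determined whether it can be taken close to one for MHRA.
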